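# Fairness without Collapse: A Global Guarantee for Gradient Descent with a (Conditional) Distance Covariance Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A penalty on the dependence between predictions and sensitive attributes makes training nonconvex, and every constant predictor minimizes it. We prove that gradient descent nevertheless reaches a predictor that is both fair and accurate. We consider the squared loss plus $\lambda$ times a distance covariance or conditional distance covariance, with gradients taken in the model outputs. From a Gaussian start, the penalty falls to $O(1/\lambda)$. Up to any prescribed error, the variance explained is at least $2/p$ times the area under a conditional distortion–rate curve, where $p$ is the output dimension. This bound does not depend on $\lambda$, requires no regularity of the data, and has the best possible constant. The number of steps is polynomial in $\lambda$ and the inverse error, and does not depend on the dimension.

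## 1 Introduction

The two main notions of group fairness are independence statements. Demographic parity (DP) asks that a prediction $\hat Y$ be independent of a sensitive attribute $Z$. Equalized odds (EO) asks for independence given the label. Huang and Liu [HL24] enforce them by adding distance covariance (DC) or conditional distance covariance (CDC) to the loss and running minibatch gradient descent. Their theory concerns how well a batch estimates the penalty of a fixed predictor.

This leaves open what training produces. The objective is nonconvex even when the model can represent every function. A large multiplier $\lambda$ is needed for fairness, and then the penalty dominates the gradient. Since shrinking all predictions toward a constant reduces the penalty, descent could buy fairness by discarding the signal. Convergence to a stationary point does not exclude this. Section 5.2 gives stationary points that explain almost none of the variance, although an exactly fair predictor explains almost all of it.

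We show that randomly initialized descent avoids this collapse. The contributions are the following.

(1) **A global guarantee on fairness and accuracy.** Theorem 3 gives
$$
\mathbb E\big[\text{variance explained}-2\lambda\cdot\text{penalty}\big]\ \ge\ \frac2p\int_0^\infty d(r)\,dr-\varepsilon ,
$$
where $d$ is a conditional distortion–rate function of the Bayes predictor. It covers DP and EO, vector outputs, continuous attributes, and predictors that do not see $Z$.

(2) **Dimension-free training.** The iteration is discrete and needs no injected noise. With unbiased gradients, any batch size works. With the batch statistics of [HL24] on a fixed sample, a batch size polynomial in $\lambda$ and $1/\varepsilon$ works (Theorem 4).

(3) **Comparison with the best fair predictor.** For DP with $Z$ observed, descent matches the best exactly fair predictor when the residual given $Z$ is a fixed isotropic Gaussian. It comes within an explicit factor when the residual is sub-Gaussian (Corollary 5).

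Our gradients are taken with respect to the outputs, as in gradient boosting, and our loss is the squared loss (the Brier score in classification). We make no claim about descent on the weights of a given network.

Throughout, $|\cdot|$ is the Euclidean or Hilbert norm and a dot is the inner product. For random vectors, $\langle A,B\rangle=\mathbb E[A\cdot B]$ and $\|A\|^2=\langle A,A\rangle$. A prime on a random variable denotes an independent copy. We write $h$ for differential entropy and $I$ for mutual information, in nats.

## 2 Related Works

Stochastic methods for dependence penalties come mainly with local guarantees. FERMI [LBP+22] converges to stationary points at any batch size. Rychener, Taşkesen and Kuhn [RTK22] construct unbiased minibatch gradients for squared maximum mean discrepancy (MMD) penalties. Kernel penalties are also used to move samples or representations toward independence [TTZ22, AAB25]. We know of no earlier polynomial-time guarantee on both accuracy and fairness for plain gradient descent with such a penalty.

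Optimal fair predictors have been obtained by other means. When $Z$ is observed, the DP optimum is given by a Wasserstein barycenter [CDH+20, LLR20], and [DG24] treats two groups without access to $Z$. For scalar outputs one can match quantiles or solve a convex problem over a grid [ADW19]. A grid has exponential size in $p$, and computing barycenters is NP-hard in general [AB22]. Adding Langevin noise gives convergence to the optimum of an entropy-regularized objective [Chi22, NWS22], but the general time bounds are exponential in the inverse noise level.

For noiseless MMD flows toward a fixed target, the results of [CCCF26] beyond the Coulomb kernel are local. For energy kernels, [RSW26] proves convergence under additional bounds along the flow, and [DLRR26] obtains it by adding jumps. These flows have no competing loss.

Two ideas in our proof have precedents. Entropy is monotone along certain flows driven by positive definite interactions. This was used for one-dimensional systems in [EM10], and by Lin and Rigollet [LR26] to prove convergence to the uniform measure on closed manifolds. The split of a homogeneous gradient flow into radial and tangential parts is used in margin analysis [LL20]. Our new step is to turn the entropy bound into a limit on what the outputs reveal about the target, and thereby into a lower bound on the tangential gradient.

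**Table 1.** Guarantees for training under an independence requirement.

| Work | Method | Guarantee |
|---|---|---|
| [LBP+22] | stochastic gradients in the weights | stationary point |
| [RTK22] | stochastic gradients in the weights | unbiased gradients |
| [ADW19, CDH+20] | convex reduction, quantile matching | near-optimal for scalar outputs |
| [Chi22, NWS22] | noisy flow in the outputs | regularized optimum, exponential time bound |
| This paper | stochastic gradients in the outputs | explicit accuracy and fairness, any $p$, polynomial time |

## 3 Distance Covariance and the Distortion–Rate Area

### 3.1 Definitions

Let $X$ be the features, $Y\in\mathbb R^p$ the target, and $Z$ a bounded random vector. We center and scale so that $\mathbb EY=0$ and $\|Y\|\le1$. Put $M=\mathbb E[Y\mid X]$ and $V=\|M\|^2$.

A predictor has the form $\hat Y=\phi(X,\xi)$, where $\xi$ is an optional seed independent of the data. The variance it explains is
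$$
\mathcal G(\hat Y)=\|Y\|^2-\|Y-\hat Y\|^2=V-\|M-\hat Y\|^2 .
$$

The distance covariance [SRB07] is
$$
\mathcal V^2(\hat Y,Z)=\mathbb E\big[|\hat Y-\hat Y'||Z-Z'|\big]+\mathbb E|\hat Y-\hat Y'|\,\mathbb E|Z-Z'|-2\,\mathbb E\big[|\hat Y-\hat Y'||Z-Z''|\big].
$$
It is nonnegative and vanishes exactly under independence. Let $U$ take finitely many values $u$ with probabilities $\pi_u>0$, and let $a(u)>0$. The conditional version [WPH+15] is
$$
\mathcal S_a(\hat Y,Z,U)=\sum_u\pi_u\,a(u)\,\mathcal V^2(\hat Y,Z\mid U=u).
$$
Taking $U$ to be the class label gives the EO penalty. We write $\mathcal D(\hat Y)$ for either penalty. For a batch $J$ of size $b$, we write $\mathcal D^J$ for the empirical DC or CDC of [HL24, Definitions 1 and 2].

**Proposition 1.** *There is a bounded function $W=W(X)$ with values in a separable Hilbert space such that, for every square-integrable predictor,*
$$
\mathcal D(\hat Y)=-\mathbb E\big[(W\cdot W')\,|\hat Y-\hat Y'|\big]. \tag{3.1}
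$$
*Likewise $\mathcal D^J=-b^{-2}\sum_{i,j\in J}C^J_{ij}|\hat Y_i-\hat Y_j|$. The matrix $C^J$ is positive semidefinite, has bounded entries, and depends only on $(Z_i,U_i)_{i\in J}$.*

*Proof.* By Schoenberg's theorem [Sch38], there is a map $\Phi$ into a separable Hilbert space with $|z-z'|=\frac12|\Phi(z)-\Phi(z')|^2$. Expanding this square, as in [Lyo13], gives
$$
\mathcal V^2(\hat Y,Z)=-\mathbb E\big[(\psi\cdot\psi')|\hat Y-\hat Y'|\big],\qquad\psi=\Phi(Z)-\mathbb E\Phi(Z).
$$
Applying this within each class gives the same formula for $\mathcal S_a$, with
$$
\psi=\Big(\mathbf 1_{\{U=u\}}\sqrt{a(u)/\pi_u}\,\big(\Phi(Z)-\mathbb E[\Phi(Z)\mid U=u]\big)\Big)_u .
$$
In both cases take $W=\mathbb E[\psi\mid X]$.

The empirical DC is $\mathcal V^2$ under the empirical law, so $C^J$ is the Gram matrix of the centered vectors $\Phi(Z_i)$. The empirical CDC is a nonnegative combination of values of $\mathcal V^2$ under empirical laws with kernel weights $K_{il}$. This gives
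$$
C^J_{ij}=\frac{12}b\sum_{l\in J}\bar K_l^2K_{il}K_{jl}\,(\Phi(Z_i)-\bar\Phi_l)\cdot(\Phi(Z_j)-\bar\Phi_l),
$$
where $\bar K_l=b^{-1}\sum_iK_{il}$ and $\bar\Phi_l$ is the mean of the $\Phi(Z_i)$ with weights $K_{il}$. ∎

Multiplying the penalty by a constant only rescales $\lambda$, so we assume $|W|\le1$ and $|C^J_{ij}|\le1$.

For DP with $Z$ among the features, $W$ carries the same information as $Z$. For DP with a hidden binary attribute, it carries the same information as $P(Z=1\mid X)$.

### 3.2 The area under the distortion–rate curve

**Definition 1.** The conditional distortion–rate function [Gra73] of $M$ given $W$ is
$$
d(r)=\inf\big\{\|M-\hat M\|^2:\ I(M;\hat M\mid W)\le r\big\},\qquad r\ge0,
$$
where $\hat M$ ranges over all random vectors jointly distributed with $(M,W)$. We set
$$
\mathcal A(r_0)=\frac2p\int_{r_0}^\infty d(r)\,dr .
$$

Let $M^\circ=M-\mathbb E[M\mid W]$ and $V_W=\|M^\circ\|^2$.

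**Proposition 2.**

1. *If $\mathbb E[e^{\theta\cdot M^\circ}\mid W]\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$, then $\mathcal A(0)\ge V_W^2/(2p\sigma^2)$.*
2. *If $h(M\mid W)>-\infty$, then $\mathcal A(0)\ge\frac p{2\pi e}\,e^{2h(M\mid W)/p}$.*
3. *For every distribution with $V_W>0$, we have $\mathcal A(0)>0$.*

*Proof.* See Appendix B. ∎

## 4 The Fair Learning Problem

We study gradient descent on
$$
\mathcal L(\hat Y,\lambda)=\tfrac12\|\hat Y-Y\|^2+\lambda\,\mathcal D(\hat Y) \tag{4.1}
$$
for a fixed $\lambda>0$. To compute gradients we replace $|y|$ by $\rho(y)=\sqrt{\delta^2+|y|^2}$. The conclusions concern the original penalty.

A single number $Q\ge\max(2,1+2\lambda)$ sets the precision. The smoothing $\delta$, step size $\eta$ and number of steps $T$ satisfy
$$
0<\delta\le Q^{-14},\qquad 0<\eta\le\delta^2Q^{-4},\qquad T=\min\{k:(1-\eta)^k\le Q^{-4}\}. \tag{4.2}
$$
The total time $\eta T$ is at most $4\log Q+1$. With the largest allowed $\delta$ and $\eta$, we have $T=O(Q^{32}\log Q)$. The exponents have not been optimized.

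### 4.1 Training with fresh batches

**Algorithm 1.** Start from a predictor $\phi_0$. For $k=0,\dots,T-1$:

1. Draw $b$ fresh independent copies $(X_i,\xi_i)$ of $(X,\xi)$.
2. Set $\displaystyle \hat g_k(y,w)=-\frac2b\sum_{i=1}^b\big(w\cdot W(X_i)\big)\,\nabla\rho\big(y-\phi_k(X_i,\xi_i)\big)$.
3. Set $\phi_{k+1}=\phi_k-\eta\big(\phi_k-M+\lambda\,\hat g_k(\phi_k,W)\big)$.

This is stochastic gradient descent in $L^2$ on the smoothed version of (4.1). The prediction $\hat Y_T=\phi_T(X,\xi)$ for a new individual is computed by replaying the stored updates.

**Theorem 3 (Global guarantee).** *Suppose that $\hat Y_0=\phi_0(X,\xi)$ satisfies $\|\hat Y_0\|=1$ and*
$$
r_0:=\frac p2\log\frac{2\pi e}p-h(\hat Y_0\mid M,W)<\infty. \tag{4.3}
$$
*Under (4.2), for every batch size $b\ge1$,*
$$
\mathbb E\big[\mathcal G(\hat Y_T)-2\lambda\,\mathcal D(\hat Y_T)\big]\ \ge\ \mathcal A(r_0)-\frac CQ ,
$$
*where $C$ is an absolute constant and the expectation is over the batches. In particular,*
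$$
\mathbb E\,\mathcal G(\hat Y_T)\ge\mathcal A(r_0)-\frac CQ,\qquad \mathbb E\,\mathcal D(\hat Y_T)\le\frac{1+C/Q}{2\lambda}.
$$

*Proof.* See Appendices C and D. ∎

The Gaussian start $\hat Y_0=\xi\sim N(0,\mathrm{Id}/p)$ has $r_0=0$. A deterministic start $\phi_0(X)$ is also allowed if it has finite conditional entropy. The learned predictor then needs no seed.

**Remark 1.** Algorithm 1 evaluates the regression functions $M$ and $W$. Neither must be estimated when the task is to remove an observed attribute $Z$ from a given score or representation $Y=M(X)$. In that case scale $Z$ to have diameter at most $1/2$. Using two further draws $Z_i',Z_i''$, replace $w\cdot W(X_i)$ by
$$
|z-Z_i'|+|Z_i-Z_i''|-|z-Z_i|-|Z_i'-Z_i''| ,
$$
where $z$ is the attribute value corresponding to $w$. This has the correct conditional mean and absolute value at most $1$, so the proof is unchanged.

### 4.2 Training on a fixed sample

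We next follow the training loop of [HL24] with a fixed multiplier and one free output $\hat Y_i$ per example. This setting uses only the data.

Let $(Y_i,Z_i,U_i)_{i\le n}$ be i.i.d., and let $b$ divide $n$. Here $U$ may be continuous, and it is omitted for DC. Initialize the $\hat Y_i$ as independent $N(0,\mathrm{Id}/p)$ vectors. In each epoch, split the sample uniformly at random into batches of size $b$. On each batch $J$, take a gradient step of size $b\eta$ on the smoothed version of
$$
\frac1{2b}\sum_{i\in J}|\hat Y_i-Y_i|^2+\lambda\,\mathcal D^J .
$$
Let $\bar{\mathcal D}$ be the average of $\mathcal D^J$ over all subsets of size $b$.

**Theorem 4 (Sufficient batch size).** *Assume (4.2) and $b\ge Q^3/\delta$. Let $\mathcal A_Y$ be the area $\mathcal A(0)$ for $Y$ given $(Z,U)$. After $T$ epochs,*
$$
\mathbb E\Big[\frac1n\sum_{i=1}^n|\hat Y_i-Y_i|^2+2\lambda\bar{\mathcal D}\Big]\le\|Y\|^2-\mathcal A_Y+\frac CQ .
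$$

*Proof.* See Appendix E. ∎

This theorem concerns the training objective. For CDC it is informative when $Y$ is not determined by $(Z,U)$, for example when $Y$ is a teacher's score and $U$ is the label.

### 4.3 Outline of the argument

The following formal computation, with $\delta=0$ and continuous time $t$, explains where the area comes from. It is not used in the proofs.

Put $s=e^t$, $R=s\hat Y$ and $q=\|R\|$. The penalty is homogeneous of degree one, so $R$ performs gradient ascent in $s$ on $\langle M,R\rangle-\lambda\mathcal D(R)$. Call its velocity $F$. Euler's identity gives $qq'=\langle M,R\rangle-\lambda\mathcal D(R)$, and hence
$$
qq''=\|F\|^2-q'^2 .
$$

The right side is the squared error of an estimate of $M$ computed from $(R,W)$. The penalty has nonpositive Laplacian on average, so $h(R\mid M,W)$ never decreases. Consequently, given $W$, the vector $R$ carries at most $r_0+p\log q$ nats about $M$. Therefore
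$$
q''\ge\frac{d(r_0+p\log q)}q .
$$
The multiplier $\lambda$ does not appear in this inequality. Multiplying by $2q'$ and integrating gives $q'(\infty)^2\ge\mathcal A(r_0)$, and $q'(\infty)^2$ is the limit of $\mathcal G-2\lambda\mathcal D$.

## 5 Consequences and Examples

### 5.1 Explicit accuracy bounds

Let $\mathcal G^*$ be the supremum of $\mathcal G$ over all predictors with $\mathcal D=0$.

**Corollary 5.** *From the Gaussian start, $\mathbb E\mathcal G(\hat Y_T)+C/Q$ is at least each of the following quantities.*

1. *$2V_W^2$, for binary classification with either penalty and any distribution.*
2. *$\frac{V_W}{2p\sigma^2}\,\mathcal G^*$, for DP with $Z$ among the features, under the condition of Proposition 2(1).*
3. *$\mathcal G^*$, for DP with $Z$ among the features, if $M$ given $Z$ is $N(\mu(Z),\sigma^2\mathrm{Id})$ for some function $\mu$.*
4. *$Ve^{-2I(M;W)/p}$, for either penalty, if $M$ is an isotropic Gaussian with any dependence on $W$.*

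*Proof.* For (1), $M$ lies in an interval of length one. Hoeffding's lemma then allows $\sigma^2=1/4$ in Proposition 2(1).

For (2) and (3), a predictor independent of $Z$ is orthogonal to $\mathbb E[M\mid Z]$. It therefore has $\mathcal G=2\langle M^\circ,\hat Y\rangle-\|\hat Y\|^2\le V_W$, so $\mathcal G^*\le V_W$. Now (2) follows from Proposition 2(1). In case (3), Proposition 2(2) gives $\mathcal A(0)\ge p\sigma^2=V_W$.

For (4), insert $h(M\mid W)=h(M)-I(M;W)$ in Proposition 2(2). ∎

The factor in (2) is $1/2$ in every dimension if, for instance, the groups are uniform on arbitrary rotations and translations of one cube. By (4), removing an observed attribute with $S$ values from an isotropic Gaussian representation keeps at least a fraction $S^{-2/p}$ of its variance, up to the error $C/Q$.

The bounds are sharp in two senses.

- For constant $Z$ and isotropic Gaussian $M$, we have $\mathcal A(0)\ge V\ge\mathcal G$. So the factor $2/p$ in Theorem 3 cannot be increased.
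- Let $M$ be an isotropic Gaussian, and let the observed attribute $Z$ be a bounded injective function of $M$ plus independent isotropic Gaussian noise. Then $\mathcal G^*=V_W=Ve^{-2I(M;W)/p}$. So no exactly fair method can improve (4) at any finite positive value of the mutual information.

For DP with finitely many observed groups, the existence of a fair predictor attaining the bound in Proposition 2(2) follows from convexity of entropy along barycenters [AC11]. Theorem 3 shows that gradient descent reaches this level.

### 5.2 Stationary points can lose all accuracy

Fix $\lambda\ge1$ and a small $\alpha>0$. Let $f$ be the piecewise linear function through $(-2,0)$, $(-1,1)$, $(1,-1)$ and $(2,0)$. Let $Z$ be uniform on $\{-1,1\}$, and let $S$ given $Z$ have density $(1+Zf'(s)/\lambda)/4$ on $[-2,2]$. Take $X=(S,Z)$ and $Y=\alpha S-Zf(S)$. Then (3.1) holds for DC with $W=Z$.

Consider $\hat Y=\alpha S$. Since $\mathbb E[Z\mathbf 1_{\{S\le s\}}]=f(s)/(4\lambda)$, the gradient of the unsmoothed penalty at $\hat Y$ is
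$$
-2Z\,\mathbb E\big[Z'\operatorname{sign}(S-S')\mid S\big]=-Zf(S)/\lambda .
$$
The gradient of the loss is $\hat Y-Y=Zf(S)$. Hence $\hat Y$ is a stationary point of (4.1), and $\mathcal G(\hat Y)=O(\alpha)$.

On the other hand, $f$ crosses almost every level in $[-1,1]$ once upward and once downward. So $-Zf(S)$ is uniform on $[-1,1]$ in both groups. This predictor is exactly fair, and its squared error is only $4\alpha^2/3$, while $V=1/3+O(\alpha)$.

## 6 Conclusion

Gradient descent with a DC or CDC penalty can make the penalty arbitrarily small while explaining an amount of variance that is fixed in advance by the data. The proof uses two properties of the penalty: its homogeneity and the sign of its Laplacian.

The theorem does not assert global optimality in general. The area can be far below $\mathcal G^*$ when the variance of $M$ is concentrated in a few of the $p$ directions. Fairness is measured by the penalty itself, so stronger metrics may require $\lambda$ to grow with $p$. Cross-entropy loss and descent on network weights remain open.

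## References

[AAB25] R. Akbari, M. Afshari, V. N. Boddeti. Obliviator reveals the cost of nonlinear guardedness in concept erasure. NeurIPS, 2025.

[AB22] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. SIAM J. Math. Data Sci., 2022.

[AC11] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. SIAM J. Math. Anal., 2011.

[ADW19] A. Agarwal, M. Dudík, Z. S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. ICML, 2019.

[CCCF26] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[CDH+20] E. Chzhen, C. Denis, M. Hebiri, L. Oneto, M. Pontil. Fair regression with Wasserstein barycenters. NeurIPS, 2020.

[Chi22] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[DG24] V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.

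[DLRR26] A. Desai, J. Liu, S. Roplekar, M. Rosenzweig. A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels. arXiv:2610.29007.

[EM10] A. El Hajj, R. Monneau. Global continuous solutions for diagonal hyperbolic systems with large and monotone data. J. Hyperbolic Differ. Equ., 2010.

[Gra73] R. M. Gray. A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions. IEEE Trans. Inf. Theory, 1973.

[HL24] R. Huang, H. Liu. Fairness via independence: a (conditional) distance covariance framework. arXiv:2412.00720.

[LBP+22] A. Lowy, S. Baharlouei, R. Pavan, M. Razaviyayn, A. Beirami. A stochastic optimization framework for fair risk minimization. TMLR, 2022.

[LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[LLR20] T. Le Gouic, J.-M. Loubes, P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.

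[LR26] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[Lyo13] R. Lyons. Distance covariance in metric spaces. Ann. Probab., 2013.

[NWS22] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.

[RSW26] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.

[RTK22] Y. Rychener, B. Taşkesen, D. Kuhn. Metrizing fairness. arXiv:2205.15049.

[Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. Amer. Math. Soc., 1938.

[SRB07] G. Székely, M. Rizzo, N. Bakirov. Measuring and testing dependence by correlation of distances. Ann. Statist., 2007.

[TTZ22] E. Tabak, G. Trigila, W. Zhao. Distributional barycenter problem through data-driven flows. Pattern Recognition, 2022.

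[WPH+15] X. Wang, W. Pan, W. Hu, Y. Tian, H. Zhang. Conditional distance correlation. J. Amer. Statist. Assoc., 2015.

## Appendix A. Some useful lemmas

We use the chain rule and data processing inequality for mutual information. We also use the maximum entropy bound $h(A)\le\frac p2\log(2\pi e\|A\|^2/p)$ for random vectors in $\mathbb R^p$. The next two lemmas are standard.

**Lemma 1.** *The function $\rho$ satisfies*
$$
|\nabla\rho|\le1,\qquad 0\preceq\nabla^2\rho\preceq\delta^{-1}\mathrm{Id},\qquad \big|\rho(y)-|y|\big|\le\delta,\qquad|\rho(y)-y\cdot\nabla\rho(y)|\le\delta .
$$
*Its Laplacian $\Delta\rho$ is a positive definite function, and $\Delta\rho(0)=p/\delta$.*

*Proof.* We have $\nabla\rho=y/\rho$, $\nabla^2\rho=\mathrm{Id}/\rho-yy^\top/\rho^3$ and $\rho-y\cdot\nabla\rho=\delta^2/\rho$. Together with $|y|\le\rho\le|y|+\delta$, these give the four bounds. Moreover $\Delta\rho=(p-1)\rho^{-1}+\delta^2\rho^{-3}$, and
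$$
\rho(y)^{-j}=\frac1{\Gamma(j/2)}\int_0^\infty t^{j/2-1}e^{-t\delta^2}e^{-t|y|^2}\,dt
$$
is a positive mixture of Gaussian kernels. ∎

**Lemma 2.** *The function $d$ is nonincreasing and convex, and $d(r)\le\|M\|^2e^{-2r/p}$. Let $(M_i,W_i)_{i\le n}$ be i.i.d. copies of $(M,W)$. The distortion–rate function of $n^{-1/2}(M_i)_i$ given $(W_i)_i$ is at least $d(r/n)$.*

*Proof.* Monotonicity is immediate. Convexity follows by choosing between two estimates with an independent coin.

For the upper bound we may assume $r>0$ and $V=\|M\|^2>0$. Let $G$ be independent centered isotropic Gaussian noise with $\|G\|^2=V/(e^{2r/p}-1)$. Then
$$
I(M;M+G\mid W)\le h(M+G)-h(G)\le r .
$$
The best scalar multiple of $M+G$ has squared error $V\|G\|^2/(V+\|G\|^2)=Ve^{-2r/p}$.

For the last claim, let $n^{-1/2}(\hat M_i)_i$ be an estimate of rate at most $r$. Independence and the chain rule give
$$
r\ge\sum_iI\big(M_i;(\hat M_j)_j,(M_j)_{j<i},(W_j)_{j\ne i}\mid W_i\big)\ge\sum_iI(M_i;\hat M_i\mid W_i).
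$$
Convexity and monotonicity now give $n^{-1}\sum_i\|M_i-\hat M_i\|^2\ge d(r/n)$. ∎

## Appendix B. Proof of Proposition 2

Let $\hat M$ satisfy $I(M;\hat M\mid W)\le r$.

(1) Put $e=\mathbb E[M^\circ\mid\hat M,W]$. Let $H$ be the relative entropy of the law of $M$ given $(\hat M,W)$ with respect to its law given $W$, so that $\mathbb EH\le r$. The variational formula for relative entropy gives $\theta\cdot e\le H+\sigma^2|\theta|^2/2$ for all $\theta$. Hence $|e|^2\le2\sigma^2H$, and
$$
\|M-\hat M\|^2\ge V_W-\|e\|^2\ge V_W-2\sigma^2r .
$$
Integrating the positive part of this bound proves (1).

(2) We have
$$
r\ge h(M\mid W)-h(M-\hat M)\ge h(M\mid W)-\frac p2\log\frac{2\pi e\|M-\hat M\|^2}p .
$$
This is Shannon's lower bound $d(r)\ge\frac p{2\pi e}e^{2(h(M\mid W)-r)/p}$. Integrating it proves (2).

(3) Let $M_L=M\mathbf 1_{\{|M|\le L\}}$. By Hoeffding's lemma it satisfies the condition in (1) with $\sigma=L$. Also $I(M_L;\hat M\mid W)\le r$. The proof of (1) and the triangle inequality give
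$$
\sqrt{d(r)}\ge\big(\|M_L-\mathbb E[M_L\mid W]\|^2-2L^2r\big)_+^{1/2}-\|M-M_L\|.
$$
If $V_W>0$, the right side is positive for some large $L$ and all sufficiently small $r$. ∎

## Appendix C. A descent theorem

Theorems 3 and 4 follow from one statement, in which norms and inner products average over all randomness.

**Theorem 6.** *Assume (4.2). Let $M,\hat Y_0\in\mathbb R^p$ and a random element $W$ satisfy $\|M\|\le1$, $\|\hat Y_0\|=1$ and (4.3). Let $B$ be independent of $(M,W,\hat Y_0)$. Let $g_k,\hat g_k$ be vector fields on $\mathbb R^p$ determined by $(W,B)$, and put*
$$
\hat Y_{k+1}=(1-\eta)\hat Y_k+\eta\big(M-\lambda\hat g_k(\hat Y_k)\big).
$$
*Suppose there are real numbers $D_k$ such that the following hold for all $k$.*

- **(H1)** *$|g_k|,|\hat g_k|\le2$, and $\hat g_k$ is $C^1$ with symmetric Jacobian of operator norm at most $2/\delta$.*
- **(H2)** *$\hat g_k(\hat Y_k)-g_k(\hat Y_k)$ is orthogonal in $L^2$ to $M$, $\hat Y_k$ and $g_k(\hat Y_k)$.*
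- **(H3)** *$|\langle g_k(\hat Y_k),\hat Y_k\rangle-D_k|\le\delta$.*
- **(H4)** *$|D_{k+1}-D_k-\langle g_k(\hat Y_k),\hat Y_{k+1}-\hat Y_k\rangle|\le\|\hat Y_{k+1}-\hat Y_k\|^2/\delta$.*
- **(H5)** *$\mathbb E\operatorname{div}\hat g_k(\hat Y_k)\le2pQ^{-3}$.*

*Then*
$$
\|\hat Y_T-M\|^2+2\lambda D_T\le\|M\|^2-\mathcal A(r_0)+O(1/Q).
$$

All implied constants in this appendix are absolute.

*Proof.* Write $\mathcal A=\mathcal A(r_0)$. Lemma 2 gives $\mathcal A\le e^{-2r_0/p}\le1$, since $r_0\ge0$. Define
$$
F_k=M-\lambda g_k(\hat Y_k),\qquad \mu_k=\langle M,\hat Y_k\rangle-\lambda D_k .
$$
By (H1), both $F_k$ and $M-\lambda\hat g_k(\hat Y_k)$ have norm at most $Q$. By induction $\|\hat Y_k\|\le Q$, and then $|D_k|\le2Q+1$ by (H3). The claim is therefore trivial for bounded $Q$, and we assume that $Q$ exceeds a large absolute constant.

**Step 1: the effect of one update.** By (H3),
$$
\mu_k=\langle F_k,\hat Y_k\rangle+O(Q\delta). \tag{C.1}
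$$
Since $\|\hat Y_{k+1}-\hat Y_k\|\le2Q\eta$, (H2) and (H4) give
$$
\mu_{k+1}-\mu_k=\eta\langle F_k,F_k-\hat Y_k\rangle+O(Q^3\eta^2/\delta).
$$
With (C.1) and (4.2), this becomes
$$
\mu_{k+1}=(1-\eta)\mu_k+\eta\|F_k\|^2+O(\eta Q\delta). \tag{C.2}
$$
Expanding the square and using (H2) also gives
$$
\|\hat Y_{k+1}\|^2=(1-\eta)^2\|\hat Y_k\|^2+2\eta(1-\eta)\langle F_k,\hat Y_k\rangle+O(\eta^2Q^2). \tag{C.3}
$$

**Step 2: an information bound.** Put
$$
s_k=(1-\eta)^{-k},\qquad R_k=s_k\hat Y_k,\qquad q_k=\|R_k\| .
$$
Then $s_{k+1}-s_k=\eta s_{k+1}$, $Q^4\le s_T\le2Q^4$, and
$$
R_{k+1}=R_k+\eta s_{k+1}\big(M-\lambda\hat g_k(R_k/s_k)\big). \tag{C.4}
$$

Fix $(M,W,B)$. The map $R_k\mapsto R_{k+1}$ has Jacobian $\mathrm{Id}-\frac{\eta\lambda}{1-\eta}\nabla\hat g_k$. The second term is symmetric and has norm at most $2\eta Q/\delta\le1/2$, so the map is a diffeomorphism of $\mathbb R^p$. Apply the change of variables formula, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and (H5). This gives
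$$
h(R_{k+1}\mid M,W,B)-h(R_k\mid M,W,B)\ge-2p\eta Q^{-2}-p\Big(\frac{2\eta Q}\delta\Big)^2\ge-6p\eta Q^{-2}.
$$

Let $\gamma=6\eta TQ^{-2}=O(1/Q)$. Summing over the steps and using the maximum entropy bound, we obtain for $k\le T$
$$
0\le I(M;R_k\mid W,B)\le h(R_k)-h(R_k\mid M,W,B)\le r_0+p\log(e^\gamma q_k). \tag{C.5}
$$

**Step 3: a lower bound on the tangential gradient.** Define
$$
x_k=\frac{\langle F_k,R_k\rangle}{q_k},\qquad \hat M=\lambda g_k(\hat Y_k)+\frac{x_k}{q_k}R_k .
$$
The vector $\hat M$ is a function of $(R_k,W,B)$, and $B$ is independent of $(M,W)$. Thus
$$
I(M;\hat M\mid W)\le I(M;R_k,B\mid W)=I(M;R_k\mid W,B).
$$
Moreover $M-\hat M=F_k-x_kR_k/q_k$ has squared norm $\|F_k\|^2-x_k^2$. Definition 1 and (C.5) give
$$
\|F_k\|^2-x_k^2\ge d\big(r_0+p\log(e^\gamma q_k)\big). \tag{C.6}
$$

**Step 4: a differential inequality.** In this step and the next we prove that
$$
\|F_k\|^2\ge\mathcal A-O(1/Q)\qquad\text{whenever }k<T\text{ and }s_k\ge Q^3. \tag{C.7}
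$$
We may assume $\mathcal A>1/Q$. Then $e^{-r_0/p}\ge Q^{-1/2}$, and (C.5) gives $q_k\ge e^{-\gamma-r_0/p}\ge1/Q$.

Let $v$ and $N$ be the piecewise linear functions on $[1,s_T]$ with $v(s_k)=q_k^2$ and $N(s_k)=s_k\mu_k$. Put $q=\sqrt v\ge1/Q$ and $P=N/q$. Primes now denote derivatives in $s$. Multiplying (C.2) by $s_{k+1}$ and (C.3) by $s_{k+1}^2$ shows that on $(s_k,s_{k+1})$,
$$
N'=\|F_k\|^2+O(Q\delta),\qquad v'=2x_kq_k+O(Q^2\delta^2).
$$

This interval has length at most $2\delta^2$. By (C.4), $|q_{k+1}-q_k|\le2Q\delta^2$, so $q/q_k=1+O(Q^2\delta^2)$ on the interval. By (C.1), $N=x_kq_k+O(Q^5\delta)$ there. Since $|x_k|\le Q$, it follows that
$$
q'=x_k+O(\delta),\qquad P=x_k+O(Q^6\delta),\qquad|P|\le2Q, \tag{C.8}
$$
and
$$
P'=\frac{N'-Pq'}q=\frac{\|F_k\|^2-x_k^2}q+O(Q^8\delta). \tag{C.9}
$$

Set $\kappa=e^{\gamma+\delta}=1+O(1/Q)$ and $u=\kappa q$. On the interval, $u\ge e^\gamma q_k\ge e^{-r_0/p}$. Define
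$$
\beta(x)=\frac{d(r_0+p\log x)}x,\qquad x\ge e^{-r_0/p}.
$$
This function is nonincreasing. By Lemma 2 and the substitution $r=r_0+p\log x$, it satisfies
$$
0\le\beta(x)\le\min(Q,x^{-3}),\qquad 2\int_1^\infty\beta(x)\,dx=\mathcal A .
$$
Combining (C.6), (C.8) and (C.9), we have almost everywhere on $[1,s_T]$
$$
P'\ge\kappa\beta(u)-O(Q^8\delta),\qquad u'=\kappa P+O(Q^6\delta). \tag{C.10}
$$

**Step 5: integration.** Fix $k<T$ with $s_k\ge Q^3$. Let $u^*$ be the maximum of $u$ on $[1,s_k]$, so that $u^*\ge u(1)=\kappa$. Integrating the first part of (C.10) gives
$$
(s_k-1)\,\beta(u^*)\le4Q+O(Q^{12}\delta).
$$
Hence $\beta(u^*)=O(Q^{-2})$, and
$$
\int_{u^*}^\infty\beta\le\int_0^\infty\min\big(\beta(u^*),x^{-3}\big)\,dx=\tfrac32\beta(u^*)^{2/3}=O(1/Q). \tag{C.11}
$$

Write $P_+=\max(P,0)$. By (C.10), $|P|\le2Q$ and $\beta\le Q$,
$$
(P_+^2)'=2P_+P'\ge2\beta(u)\,(u')_+-O(Q^9\delta).
$$
The integral of $\beta(u)(u')_+$ over $[1,s_k]$ is at least the integral of $\beta(u)u'$ up to a point where $u=u^*$. Therefore
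$$
P(s_k)^2\ge2\int_\kappa^{u^*}\beta-O(Q^{13}\delta)\ge\mathcal A-O(1/Q).
$$
The last inequality uses (C.11), $\int_1^\kappa\beta\le\kappa-1$ and $\delta\le Q^{-14}$. By (C.8), $\|F_k\|^2\ge x_k^2\ge P(s_k)^2-O(Q^7\delta)$. This proves (C.7).

**Step 6: the final objective.** Let $E_k=\|\hat Y_k\|^2-2\mu_k$, which equals $\|\hat Y_k-M\|^2+2\lambda D_k-\|M\|^2$. From (C.1)–(C.3),
$$
E_{k+1}=(1-2\eta)E_k-2\eta\|F_k\|^2+O(\eta Q\delta).
$$
We have $E_0=O(Q)$ and $(1-2\eta)^T\le s_T^{-2}\le Q^{-8}$. Iterating gives
$$
E_T=-\sum_{k<T}2\eta(1-2\eta)^{T-1-k}\|F_k\|^2+O(1/Q).
$$

Let $k_1$ be the first index with $s_{k_1}\ge Q^3$. The weights of the terms with $k\ge k_1$ sum to
$$
1-(1-2\eta)^{T-k_1}\ge1-(s_{k_1}/s_T)^2\ge1-4Q^{-2}.
$$
Dropping the earlier terms and applying (C.7) gives $E_T\le-\mathcal A+O(1/Q)$. ∎

## Appendix D. Proof of Theorem 3

Let $B$ consist of all the batches. Let $(X,\xi)$ be an independent test point, and put $\hat Y_k=\phi_k(X,\xi)$. Let $(X',\xi')$ be a second test point, and put $\hat Y_k'=\phi_k(X',\xi')$, using the same batches. Write $\mathbb E'$ for the average over the second point. Define $\hat g_k(y)=\hat g_k(y,W)$ and
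$$
g_k(y)=-2\,\mathbb E'\big[(W\cdot W')\nabla\rho(y-\hat Y_k')\big],\qquad D_k=-\mathbb E\big[(W\cdot W')\rho(\hat Y_k-\hat Y_k')\big].
$$

We check the hypotheses of Theorem 6. Lemma 1 and $|W|\le1$ give (H1). Given the test point and the earlier batches, $\hat g_k$ and its Jacobian have means $g_k$ and $\nabla g_k$. This gives (H2).

Let $H$ be a square-integrable function of $(X,\xi,B)$, and let $H'$ be its value at $(X',\xi',B)$. Since $\nabla\rho$ is odd, exchanging the test points gives
$$
\langle g_k(\hat Y_k),H\rangle=-\mathbb E\big[(W\cdot W')\,\nabla\rho(\hat Y_k-\hat Y_k')\cdot(H-H')\big].
$$
With $H=\hat Y_k$, Lemma 1 yields (H3). With $H=\hat Y_{k+1}-\hat Y_k$, Taylor's formula bounds the left side of (H4) by $\|H-H'\|^2/(2\delta)$. This is at most $\|H\|^2/\delta$, because $H$ and $H'$ are i.i.d. given $B$.

By Lemma 1 and Bochner's theorem, $\Delta\rho(y)=\int e^{i\omega\cdot y}\,\nu(d\omega)$ for a finite positive measure $\nu$. Therefore
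$$
\mathbb E\operatorname{div}\hat g_k(\hat Y_k)=-2\,\mathbb E\big[(W\cdot W')\Delta\rho(\hat Y_k-\hat Y_k')\big]=-2\,\mathbb E\int\Big|\mathbb E\big[We^{i\omega\cdot\hat Y_k}\mid B\big]\Big|^2\nu(d\omega)\le0,
$$
which gives (H5).

Theorem 6 now applies. Since $|D_T-\mathbb E\mathcal D(\hat Y_T)|\le\delta$ and $2\lambda\delta\le1/Q$, it gives the main inequality. The two separate bounds follow from $\mathcal D\ge0$, $\mathcal G\le1$ and $\mathcal A(r_0)\ge0$. ∎

## Appendix E. Proof of Theorem 4

We apply Theorem 6 in dimension $np$, with
$$
\hat Y=n^{-1/2}(\hat Y_i)_{i\le n},\qquad M=n^{-1/2}(Y_i)_{i\le n},\qquad W=(Z_i,U_i)_{i\le n}.
$$
Let $B$ be the sequence of random partitions. The initial vector is $N(0,\mathrm{Id}/(np))$ and independent of the data, so $r_0=0$.

For the partition used in epoch $k$, define
$$
\hat\Pi_k(\hat Y)=-\frac1{nb}\sum_J\sum_{i,j\in J}C^J_{ij}\,\rho(\hat Y_i-\hat Y_j).
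$$
Let $\Pi$ be its average over partitions. Set $\hat g_k=\nabla\hat\Pi_k$ and $g_k=\nabla\Pi$, and let $D_k$ be the expectation of $\Pi$ at the $k$th iterate. For $i\in J$, block $i$ of $\hat g_k$ is
$$
-\frac2{b\sqrt n}\sum_{j\in J}C^J_{ij}\,\nabla\rho(\hat Y_i-\hat Y_j).
$$
The batches are disjoint, so one epoch is exactly one update of Theorem 6. The formula also gives $|\hat g_k|\le2$.

By Lemma 1, the second derivative of $\hat\Pi_k$ in the direction $n^{-1/2}(v_i)_i$ has absolute value at most
$$
\frac1{nb\delta}\sum_J\sum_{i,j\in J}|v_i-v_j|^2\le\frac2\delta\cdot\frac1n\sum_i|v_i|^2 .
$$
These bounds pass to the average $\Pi$, which proves (H1) and (H4). The independence of the partitions gives (H2). The bound $|\rho-y\cdot\nabla\rho|\le\delta$ gives (H3).

Both $C^J$ and $(\Delta\rho(\hat Y_i-\hat Y_j))_{i,j\in J}$ are positive semidefinite, so the sum of their entrywise products is nonnegative. The divergence omits the diagonal terms of this sum. Hence
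$$
\operatorname{div}\hat g_k=-\frac2b\sum_J\sum_{\substack{i,j\in J\\ i\ne j}}C^J_{ij}\,\Delta\rho(\hat Y_i-\hat Y_j)\le\frac2b\sum_J\sum_{i\in J}C^J_{ii}\,\frac p\delta\le\frac{2np}{b\delta}\le2np\,Q^{-3}.
$$
This is (H5), and it is the only use of the lower bound on $b$.

Let $d_Y$ be the distortion–rate function of $Y$ given $(Z,U)$. By Lemma 2, the area in dimension $np$ is at least
$$
\frac2{np}\int_0^\infty d_Y(r/n)\,dr=\mathcal A_Y .
$$
Finally $\|M\|^2=\|Y\|^2$ and $|\Pi-\bar{\mathcal D}|\le\delta$, so Theorem 6 gives the claim. ∎
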